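\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}

\title{A Short Proof that Identifying Causal Effects\\
under Context-specific Independence is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect is identifiable when the causal structure and the observed
distribution leave it only one possible value. Tikka, Hyttinen and Karvanen
proved that non-identifiability is NP-hard to decide when the structure includes
context-specific independence (CSI) relations. We give a short proof in which
both directions of a reduction from 3-SAT follow from one identity between
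expectations. It uses no separation criteria, do-calculus or hedges. It covers
the original case in which only the treatment and the outcome are observed, and
it also shows that the problem remains hard with a single latent variable.
\end{abstract}

\section{Introduction}

A cause may act in some circumstances and not in others. A switch controls a
lamp, for example, but the two are independent when the fuse has blown. Such a
relation is called a context-specific independence (CSI) \cite{boutilier}, and
it can be recorded as an edge label in a labeled directed acyclic graph (LDAG)
\cite{pensar}.

Without labels, the identifiability of a causal effect can be decided in
polynomial time, and failure is witnessed by a subgraph called a hedge
\cite{shpitser}. Tikka, Hyttinen and Karvanen \cite[Theorem~1]{tikka} showed
that labels make non-identifiability NP-hard, already for $P(Y\mid\doo(X))$ from
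$P(X,Y)$. Jamshidi et al.\ \cite{jamshidi} adapted their ideas to causal
imitation. In that adaptation the clauses of a formula label a back-door path
from $X$ to $Y$, so the formula decides whether there is confounding.

We keep the confounding apart from the formula. The treatment $X$ acts on a node
$S_0$ through a bow, the classical three-node graph in which an effect is
non-identifiable \cite{pearl}. The clauses come after the bow, like fuses in
series, and decide only whether a change in $S_0$ can reach $Y$. One fixed pair
of models for the bow then serves every satisfiable formula. The layout extends
an example of Mokhtarian et al.\ \cite{mokhtarian}.

After fixing the definitions (Sec.~\ref{sec:prelim}), we give the reduction and
state the theorems (Sec.~\ref{sec:reduction}). We then show two small instances
(Sec.~\ref{sec:examples}) and compare the argument with earlier ones
(Sec.~\ref{sec:discussion}). Complete proofs follow the references.

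\section{Preliminaries: Labeled DAGs and Identifiability}\label{sec:prelim}

We work in the setting of \cite{tikka}, where variables are binary and
distributions are positive. The two values are written $+1$ (true) and $-1$
(false).

An \emph{LDAG} is a DAG over $\V$ in which each edge $A\to B$ has a
\emph{label}, a possibly empty set of assignments to the other parents of $B$.
A \emph{model} gives every node $B$ a table $P(B\mid pa(B))$ with positive
entries, such that
\[
P(B\mid A=+1,\ell)=P(B\mid A=-1,\ell)
\quad\text{for each $\ell$ in the label of } A\to B .
\]
The joint distribution is the product of the tables. The intervention $\doo(x)$
replaces the table of $X$ by a point mass at $x$. A $\pm1$ variable with mean
$\mu$ equals $+1$ with probability $(1+\mu)/2$. We can therefore specify a table
by its conditional means, and positivity says that these lie in $(-1,1)$.

Only regular maximal LDAGs \cite{pensar} are admitted in \cite{tikka}. An LDAG
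is \emph{regular} if no label contains all possible assignments. It is
\emph{maximal} if adding any assignment to any label would exclude some model.

Let $\W\subseteq\V$ be the set of observed variables. A causal effect is
\emph{identifiable from $P(\W)$} if any two models that agree on $P(\W)$ also
agree on the effect. One may instead supply $P(\W)$ numerically and compare only
the models with that marginal. The proof covers both versions.

\section{A Reduction from 3-SAT}\label{sec:reduction}

The only external result we need is that 3-SAT is NP-hard \cite{karp}. Its input
is a formula $\varphi=C_1\wedge\dots\wedge C_m$, $m\geq1$, over variables
$\Z=(Z_1,\dots,Z_n)$, where each clause is a disjunction of one to three
literals on distinct variables. It asks whether some assignment $\z$ satisfies
every clause.

\subsection{Constructing the LDAG}

The LDAG $G_\varphi$ of Fig.~\ref{fig:ldag} has nodes
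$U,X,S_0,\dots,S_m,Z_1,\dots,Z_n$, and its outcome is $Y=S_m$. The edges form
two groups.
\begin{description}
\item[Bow:] The edges $U\to X$, $U\to S_0$ and $X\to S_0$.
\item[Chain:] For $i=1,\dots,m$, the parents of $S_i$ are $S_{i-1}$ and the
variables of $C_i$. The label of $S_{i-1}\to S_i$ consists of the one assignment
to these variables that falsifies $C_i$.
\end{description}
All other labels are empty.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,semithick,
  obs/.style={circle,draw,minimum size=8mm,inner sep=0pt},
  lat/.style={rectangle,draw,minimum size=7mm},
  lab/.style={below,font=\scriptsize}]
\node[obs] (X)  at (0,0) {$X$};
\node[lat] (U)  at (1,1.5) {$U$};
\node[obs] (S0) at (2,0) {$S_0$};
\node[obs] (S1) at (4.2,0) {$S_1$};
\node[obs] (S2) at (6.4,0) {$S_2$};
\node      (D)  at (8,0) {$\cdots$};
\node[obs] (Y)  at (10.2,0) {$Y$};
\node[draw,rounded corners=3mm,inner sep=5pt] (Z) at (7,1.6) {$Z_1,\dots,Z_n$};
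\draw[->] (U)--(X);
\draw[->] (U)--(S0);
\draw[->] (X)--(S0);
\draw[->] (S0)-- node[lab]{$C_1$ false} (S1);
\draw[->] (S1)-- node[lab]{$C_2$ false} (S2);
\draw[->] (S2)--(D);
\draw[->] (D)-- node[lab]{$C_m$ false} (Y);
\draw[->] (Z)--(S1);
\draw[->] (Z)--(S2);
\draw[->] (Z)--(Y);
\end{tikzpicture}
\caption{The LDAG $G_\varphi$. The node $U$ is latent. The $Z_j$ are separate
root nodes, and $Z_j\to S_i$ is an edge only when $Z_j$ occurs in $C_i$.}
\label{fig:ldag}
\end{figure}

\subsection{Correctness and Complexity}

\begin{theorem}\label{thm:reduction}
Let $\{X,Y\}\subseteq\W\subseteq\V\setminus\{U\}$. In $G_\varphi$, the effect
$P(Y\mid\doo(X))$ is non-identifiable from $P(\W)$ if and only if $\varphi$ is
satisfiable.
\end{theorem}

The reason is that every function of a binary variable is affine. Given $\z$,
each link of the chain thus has a slope, and the slopes multiply as in Wright's
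rule for linear models \cite{wright}. A falsified clause forces a zero slope.
The ambiguity created by the bow can therefore reach $Y$ only when some $\z$
satisfies all the clauses. The hardness theorem follows.

\begin{theorem}\label{thm:hard}
Given a regular maximal LDAG over binary variables $\V$ and an observed set
$\W\subseteq\V$, it is NP-hard to decide whether a causal effect is
non-identifiable from $P(\W)$. This holds for the query $P(Y\mid\doo(X))$, with
at most four parents per node, in each of the following cases:
\begin{enumerate}
\item[(i)] $\W=\{X,Y\}$;
\item[(ii)] $\W=\{X,Y\}$, and $P(X,Y)$ is given to be uniform;
\item[(iii)] all variables but one are observed, and the labels mention only
observed root nodes.
\end{enumerate}
\end{theorem}

Case (i) is the theorem of Tikka et al.\ \cite{tikka}, including the restriction
to two observed variables that they report for their reduction.

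\section{Examples}\label{sec:examples}

For $\varphi=Z_1\wedge\neg Z_1$, each value of $Z_1$ cuts one of the two links,
and $P(Y\mid\doo(X))=P(Y)$. Up to the names of the nodes, this is the graph in
Fig.~1 of Mokhtarian et al.\ \cite{mokhtarian}, who use it to show that CSIs can
make an effect identifiable.

Changing one label gives $\varphi=Z_1\wedge Z_1$, where both links are present
when $Z_1=+1$. The two models in Eq.~\eqref{eq:models} below agree on the joint
distribution of all variables except $U$. They give the values $33/64$ and
$31/64$ to $P(Y=+1\mid\doo(X=+1))$.

\section{Discussion and Conclusion}\label{sec:discussion}

The ingredients of the reduction are known. Clause nodes in Bayesian networks go
back to Cooper \cite{cooper}, the encoding of clauses as edge labels comes from
\cite{tikka,jamshidi}, and a bow followed by two labeled links appears in
\cite{mokhtarian}. Our contribution is to place an arbitrary formula after the
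bow and to settle both directions with the single identity \eqref{eq:identity}.

When the clauses lie on a back-door path, the confounding passes through the
whole formula. Two models must then be matched on a distribution $P(X,Y)$ that
mixes all contexts. In $G_\varphi$, the two models differ by a sign in one
four-row table that does not depend on $\varphi$. They already agree on
$P(X,S_0)$, so their agreement on everything observed needs no calculation along
the chain. The supplement containing the proof in \cite{tikka} was not available
to us; this comparison rests on the main text of \cite{tikka} and on the
adaptation in \cite{jamshidi}.

Another route to case (iii) combines the hedge criterion \cite{shpitser} with
the main theorem of \cite{mokhtarian}, which reduces identifiability to that in
each context-specific DAG. That theorem requires the context variables to be
observed roots, so it does not apply to case (i), and its proof uses an
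approximation argument. The direct calculation needs neither result.

We have only reproved and sharpened the lower bound. Nothing here shows that
non-identifiability in general LDAGs belongs to NP.

\begin{thebibliography}{10}

\bibitem{boutilier}
C.~Boutilier, N.~Friedman, M.~Goldszmidt, and D.~Koller.
Context-specific independence in Bayesian networks.
In \emph{Proceedings of the 12th Conference on Uncertainty in Artificial
Intelligence}, pages 115--123, 1996.

\bibitem{cooper}
G.~F. Cooper.
The computational complexity of probabilistic inference using Bayesian belief
networks. \emph{Artificial Intelligence}, 42:393--405, 1990.

\bibitem{jamshidi}
F.~Jamshidi, S.~Akbari, and N.~Kiyavash.
Causal imitability under context-specific independence relations.
In \emph{Advances in Neural Information Processing Systems 36}, 2023.
arXiv:2306.00585.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
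In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{mokhtarian}
E.~Mokhtarian, F.~Jamshidi, J.~Etesami, and N.~Kiyavash.
Causal effect identification with context-specific independence relations of
control variables. In \emph{Proceedings of the 25th International Conference on
Artificial Intelligence and Statistics}, 2022. arXiv:2110.12064.

\bibitem{pearl}
J.~Pearl.
Causal diagrams for empirical research.
\emph{Biometrika}, 82(4):669--688, 1995.

\bibitem{pensar}
J.~Pensar, H.~Nyman, T.~Koski, and J.~Corander.
Labeled directed acyclic graphs: a generalization of context-specific
independence in directed graphical models.
\emph{Data Mining and Knowledge Discovery}, 29(2):503--533, 2015.

\bibitem{shpitser}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian
causal models. In \emph{Proceedings of the 21st National Conference on
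Artificial Intelligence}, pages 1219--1226, 2006.

\bibitem{tikka}
S.~Tikka, A.~Hyttinen, and J.~Karvanen.
Identifying causal effects via context-specific independence relations.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.
arXiv:2009.09768.

\bibitem{wright}
S.~Wright.
The method of path coefficients.
\emph{Annals of Mathematical Statistics}, 5(3):161--215, 1934.

\end{thebibliography}

\section*{Supplementary Material: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix any model of $G_\varphi$. Since $S_{i-1}$ takes two values, the table of
$S_i$ for $i\geq1$ can be written as
\[
\E[S_i\mid S_{i-1},\z]=a_i(\z)+b_i(\z)\,S_{i-1}.
\]
The label says exactly that $b_i(\z)=0$ when $\z$ falsifies $C_i$. The same table
applies under $\doo(x)$, so taking expectations given $\z$ and subtracting gives
\[
\E[S_i\mid\doo(x),\z]-\E[S_i\mid\z]
=b_i(\z)\bigl(\E[S_{i-1}\mid\doo(x),\z]-\E[S_{i-1}\mid\z]\bigr).
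\]
The $Z_j$ are roots and no edge enters the bow. Hence, with or without the
intervention, $\Z$ has distribution $P(\z)$ and is independent of $S_0$.
Iterating over $i$ and averaging over $\z$ yields
\begin{equation}\label{eq:identity}
\E[Y\mid\doo(x)]-\E[Y]=\beta\,\bigl(\E[S_0\mid\doo(x)]-\E[S_0]\bigr),
\qquad
\beta=\sum_{\z}P(\z)\prod_{i=1}^m b_i(\z).
\end{equation}

\emph{Suppose that $\varphi$ is unsatisfiable.} Every product in $\beta$ has a
zero factor. Thus $P(Y\mid\doo(x))=P(Y)$ in every model, and the effect is
identifiable.

\emph{Suppose that $\varphi$ is satisfiable.} Define two models, one for each
$\theta=\pm1$. Let $U$ and the $Z_j$ be uniform, let every $a_i$ be zero, and set
\begin{equation}\label{eq:models}
\E[X\mid U]=\frac U2,\qquad
\E[S_0\mid X,U]=\theta\,\frac{X-2U}{4},\qquad
b_i(\z)=\begin{cases}1/2&\text{if $\z$ satisfies $C_i$,}\\
0&\text{otherwise.}\end{cases}
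\end{equation}
The labels hold, and all means lie in $[-3/4,3/4]$, so the tables are positive.
Both models have the same $\beta$, and $\beta>0$ because $\varphi$ is
satisfiable.

As $P(u,x)=(2+ux)/8$ is symmetric, $X$ is uniform and $\E[U\mid X]=X/2$. Hence
$\E[S_0\mid X]=0$, and $P(X,S_0)$ is uniform in both models. The tables outside
the bow involve neither $U$ nor $\theta$, so the models agree on
$P(\V\setminus\{U\})$, and thus on $P(\W)$ and $\E[Y]$. Under $\doo(x)$, however,
$U$ is uniform, so $\E[S_0\mid\doo(x)]=\theta x/4$. By \eqref{eq:identity},
\[
\E[Y\mid\doo(x)]=\E[Y]+\theta\beta x/4,
\]
which differs between the two models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The LDAG $G_\varphi$ has $n+m+3$ nodes, at most four parents per node and at most
one assignment per label, so it can be built in polynomial time. It is regular
because each nonempty label contains one of at least two possible assignments.
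For maximality, note that the labels equate at most one pair of rows in each
table. Choose a model in which no other pair of rows of a table is equal. An
added assignment would equate another pair and so exclude this model.

Theorem~\ref{thm:reduction} now gives (i) with $\W=\{X,Y\}$ and (iii) with
$\W=\V\setminus\{U\}$. For (ii), it suffices to check that the models
\eqref{eq:models}, which are defined for every $\varphi$, have uniform $P(X,Y)$.
In them $X$ is uniform, $\E[S_0\mid X,\z]=0$, and
$\E[S_i\mid X,\z]=b_i(\z)\,\E[S_{i-1}\mid X,\z]$ for $i\geq1$. Hence
$\E[Y\mid X]=0$, as required.
\end{proof}

\end{document}
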